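# Optimal Task Scheduling on Fifteen Heterogeneous FCFS Processors Is EXPTIME-Complete

Claude

*Autonomous unpublished manuscript*

**Abstract**—Chen and Marculescu model a heterogeneous multicore system as a closed network in which each program issues a new task whenever its previous task finishes. They seek the policy of highest throughput for any number of processor types and any processing order. We show that the processing order decides whether this problem is tractable. We assume exponential task sizes and a fixed number of processors, with one row of processing rates per program, written in binary. Under processor sharing and preemptive last-come-first-served, the optimal throughput can be computed in polynomial time. Under first-come-first-served (FCFS), comparing it with a threshold is **EXPTIME-complete for fifteen or more processors**. Hence no polynomial-time algorithm exists, and this conclusion needs no unproven conjecture. Approximating the FCFS optimum to inverse-polynomial relative error is **PSPACE-hard**, even with polynomially bounded rates. Both results persist when, on each processor, the rates of all programs agree to within any fixed percentage.

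## 1 INTRODUCTION

On a platform that combines CPUs, GPUs and accelerators, the speed of a task depends on where it runs. A runtime system must therefore choose a processor for every task, and it usually commits the task to that processor's queue. These queues are often served first-come-first-served (FCFS), as in-order OpenCL command queues are. A basic question is whether the best achievable throughput can be computed from the measured processing rates.

There are reasons for optimism. A platform has few processors, every task needs only one service, and the scheduler makes only one kind of decision. Under processor sharing (PS), a fixed assignment of programs to processors is optimal. However, an FCFS queue also remembers the order of its tasks, and a scheduler can exploit that order. We prove that fifteen such queues are enough to make optimal scheduling as hard as any exponential-time computation.

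## 2 RELATED WORK AND PAPER CONTRIBUTIONS

Our model is that of Chen and Marculescu [1]. They reduce scheduling under PS to a static integer program, solve it for two task types and two processor types (the CAB policy), and propose the GrIn heuristic for larger systems. They later added accelerators and priorities [2]. The same static objective appears in base-station allocation, where Thangaraj and Vaze [3] bound it by a maximum-weight matching.

Lemma 3 of [1] argues that all work-conserving processing orders give the same throughput, and the hardware experiments there use FCFS. Work conservation, however, does not fix the number of completed tasks. Two programs with rates 15 and 8 on one processor have throughput $23/2$ under PS. Under FCFS they alternate, and the throughput is $2/(1/15+1/8)=240/23$. The FCFS problem therefore needs its own analysis.

The closest complexity result is due to Papadimitriou and Tsitsiklis [4], who proved that optimal control of multiclass queueing networks is EXPTIME-complete. In their model the number of servers is unbounded, jobs change class, and the permitted routes are part of the input. Our model has none of these features, and the scheduler cannot choose the service order. Moseley et al. [5] proved #P-hardness for the expected total completion time of stochastic jobs on identical machines, with the number of machines part of the input.

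Our proof draws on several earlier ideas. Succinct Markov decision processes are known to be EXPTIME-hard [6], and they have been connected to public-coin proofs [7]. We need a version with a gap, which we obtain from the proof system of Goldwasser, Kalai and Rothblum [8]. We also use Shamir's theorem [9], the standard reduction to three-dimensional matching [10], and the idea of decomposing a queueing system by time scale [11].

This paper contributes the following:

1. For exponential task sizes and any fixed number $l\ge15$ of FCFS processors, the optimal throughput problem is *EXPTIME-complete*. The number of task types is unbounded. We know of no earlier result of this kind for dispatching to parallel FCFS queues.
2. This gives an *unconditional separation between processing orders*, since the same problem is polynomial under PS and under preemptive last-come-first-served (LCFS).
3. In the same FCFS setting, approximation to inverse-polynomial relative error is *PSPACE-hard* with polynomially bounded rates.
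4. In that setting, no polynomial-space algorithm computes the decisions of an optimal stationary policy unless PSPACE = EXPTIME.

Section 3 gives the model and the main theorem. Section 4 shows how ten fast processors can evaluate an arbitrary circuit. Section 5 adds five more processors and completes the reduction. Section 6 discusses what remains open.

## 3 OPTIMAL HETEROGENEOUS TASK SCHEDULING UNDER THREE PROCESSING ORDERS

### 3.1 Heterogeneous System Modeling

**Definition 1** (System). There are $N$ programs, $l$ processors and an $N\times l$ *affinity matrix* $\mu$ of positive rationals, written in binary. Each program always has exactly one task in the system. A task of program $i$ needs an exponential service time of rate $\mu_{ij}$ on processor $j$, independently of everything else. When it finishes, the policy immediately sends the program's next task to some processor, where that task stays until completion. A processor that holds a task never idles.

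We identify a program with its current task. The *state* lists the ordered contents of all queues, including the tasks in service.

**Definition 2** (Optimal throughput $X^*$). A policy may randomize and use the whole history, but it does not know the sizes of unfinished tasks. We let $X^*$ be the supremum, over policies and initial states, of
$$\liminf_{T\to\infty}\frac1T\,\mathbb E[\text{number of completions in }[0,T]].$$

This is a finite Markov decision process. Hence $X^*$ is attained by a deterministic stationary policy in steady state. It is also the value of a linear program whose size is polynomial in the numbers of states and actions [12].

### 3.2 Optimal Performance

**Lemma 1.** *For fixed $l$, under PS or preemptive LCFS, $X^*$ can be computed in polynomial time.*

**Proof.** Under PS, suppose processor $j$ holds the set $S_j$. The completion rate is then $\sum_j\sum_{i\in S_j}\mu_{ij}/|S_j|$, and it is optimal to remain in a state that maximizes this rate [1, Lemma 2]. For each of the at most $(N+1)^l$ vectors of queue lengths, the maximization is an assignment problem.

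Under LCFS, the programs in service form a matching with the processors. So $X^*$ is at most the maximum weight of a matching in $\mu$. To attain it, start each matched program on top of its processor's stack and always send it back there. □

**Theorem 1.** *Fix $l\ge15$ and let all processors be FCFS.*

*(a) Given $\mu$ and a rational $\theta$, deciding whether $X^*\ge\theta$ is EXPTIME-complete.*

*(b) For some constant $d$, approximating $X^*$ within relative error $N^{-d}$ is PSPACE-hard, even if all rates lie in $[1/2,N^d]$.*

*For any fixed rational $\zeta\in(0,1/2]$, both statements remain true for matrices satisfying $|\mu_{ij}-v_j|\le\zeta v_j$ for some $v_1,\dots,v_l$.*

The last condition says that the system is close to a non-affinity, big.LITTLE-like system. In an exactly non-affinity system, every policy that keeps all processors busy is optimal.

The proof occupies the rest of the paper. From now on all processors are FCFS, $[\,\cdot\,]$ around a statement denotes its indicator, and $O(\cdot)$ hides only absolute constants.

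### 3.3 Affinities as Tolls

We first replace small differences in rate by costs.

**Definition 3** (Toll system). In a toll system, processor $j$ serves every task at the same rate $v_j\ge1$. Each program has a nonempty set of *allowed* processors and may occupy only these. Each processor has a *keeper*, a program allowed nowhere else. While program $i$ is at the head of queue $j$, cost accrues at a rate $c_{ij}\in[-C,C]$, called its *toll*. We write $c$ for the total cost rate. For a horizon $T\ge1$, we let $J(s)$ be the infimum of $\mathbb E\int_0^T c\,dt$ over policies started in state $s$.

**Lemma 2.** *Let $\Lambda=\sum_jv_j$ and $0<\eta\le\zeta/C$. Set $\mu_{ij}=v_j-\eta c_{ij}$ for allowed pairs and $\mu_{ij}=v_j-\zeta$ for all other pairs. Then*
$$\frac{\min_sJ(s)}T-\delta\;\le\;\frac{\Lambda-X^*}{\eta}\;\le\;\frac{\max_sJ(s)}T+\delta,
\qquad \delta=\frac{8\eta l^2C^2\Lambda(N+T)}{\zeta}.\tag{1}$$

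**Proof.** In the system with rates $\mu$, let $D$ be $\Lambda$ minus the current completion rate. Call a task *misplaced* if its processor is not allowed for it. If no task is misplaced, then $D=\eta c$. In every state,
$$D\ge-\eta lC+\zeta\cdot(\text{number of misplaced tasks in service}).\tag{2}$$
While the two systems are in the same state, we can couple their completions so that they separate at rate at most $\eta lC$.

For the right inequality, run a nearly optimal toll policy afresh in each interval of length $T$. No task is ever misplaced, and in each interval the coupling fails with probability at most $\eta lCT$. The expected average of $c$ therefore changes by at most $2lC\cdot\eta lCT\le\delta$.

For the left inequality, take an optimal stationary policy in steady state, so that $\mathbb ED=\Lambda-X^*$. We may assume $\mathbb ED\le\eta lC$, since $J(s)/T\le lC$. By (2), misplaced tasks complete, and hence are dispatched, at rate at most $\beta=2\eta lC\Lambda/\zeta$. All rates are at least $1/2$, so such a task stays for expected time at most $2N$. By Little's law, some task is misplaced during $[0,T]$ with probability at most $(2N+T)\beta$.

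Run the same policy in the toll system, replacing a forbidden decision or initial state by an allowed one. The two paths agree on $[0,T]$ except with probability
$$p\le(2N+T)\beta+\eta lCT\le4\eta lC\Lambda(N+T)/\zeta.$$
Since $D\ge-\eta lC$ and $c\le lC$, we get $\mathbb ED/\eta\ge\min_sJ(s)/T-2lCp$. □

In a toll system the keepers keep all processors busy, so the completions form independent Poisson processes. We will repeatedly use the Poisson sampling identity [13]. For any policy and any function $F$ of the state,
$$\mathbb E\int_0^TF(s_t)\,dt=\frac1{v_j}\,\mathbb E\sum_{t\le T:\ j\text{ completes at }t}F(s_{t-}).\tag{3}$$
The same holds for a group of processors, with $v_j$ replaced by their total speed.

## 4 EVALUATING A CIRCUIT WITH FAST PROCESSORS

Table 1 shows the toll system we will build. Processors 1–12 form the *pool*, and processors 13–15 are *outer*. For parameters $u,\rho\ge2$, the speeds are
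$$v_{14}=v_{15}=1,\qquad v_{13}=u,\qquad v_j=\rho\,v_{j+1}\quad(j\le12).$$

**Table 1: Roles of the fifteen processors.**

| Processors | Role |
|---|---|
| 1, 2, 3 | Charge triples according to one of their three coordinates |
| 4, 5 | Test whether that coordinate forms a permutation |
| 6, 7 and 8, 9 | Switch among the three coordinates |
| 10 | Hold unused triples |
| 11, 14 and 12, 15 | Form two clocks, which generate coin tosses |
| 13 | Store the position of a game |

### 4.1 Separation of Time Scales

The *home* of a program is its lowest-numbered allowed processor. Programs with home $j$ are the *residents* of $j$. Let $A_j(t)$ be the set of programs on processors $1,\dots,j$ at time $t$.

Seen from processor $j$, the faster processors supply programs almost immediately on request. This leads to a deterministic problem.

**Definition 4** (Queue graph and pool cost $g_j$). Put $g_0(\emptyset)=0$. For $1\le j\le12$, let $A$ be a set of programs with homes at most $j$ that contains the keepers of $1,\dots,j$. The graph $\Gamma_j(A)$ is defined as follows.

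- A vertex is a sequence $\sigma$ of distinct programs of $A$, all allowed on $j$, that contains every resident of $j$ in $A$.
- An arc deletes the head of $\sigma$ and appends a possibly empty sequence. If the deleted head is a resident of $j$, the appended sequence must begin with it.
- The weight of $\sigma$ is $c_{\mathrm{head}(\sigma),j}+g_{j-1}(A\setminus\sigma)$.

We let $g_j(A)$ be the least mean weight of a cycle in $\Gamma_j(A)$, where a cycle means any closed walk. Note that $|g_j|\le jC$.

The *excess* of a walk is the sum, over its vertices, of the weight minus $g_j(A)$.

**Lemma 3.** *Every walk in $\Gamma_j(A)$ has excess at least $-O(NC)$. One can choose an outgoing arc at each vertex so that every walk along chosen arcs has excess at most $O(NC)$.*

**Proof.** Arcs preserve the cyclic order of the residents. We claim that any vertex with the same cyclic order can be reached within $3N$ arcs. Write the target as $U_0p_1U_1\cdots p_kU_k$, where $p_1,\dots,p_k$ are the residents. First let all other programs leave the queue. Then rotate the residents until $p_1$ is at the head, using at least one arc and also appending $U_0$ on the last arc. Finally, append $p_iU_i$ when $p_i$ is deleted, for $i=1,\dots,k$.

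Every walk can thus be closed by at most $3N$ further arcs. Cycles have nonnegative excess, which proves the first statement.

Along a cycle, all residents are served equally often. Permuting their names therefore gives a cycle of the same weight, so an optimal cycle exists for each cyclic order. Fix a simple one for each order. Choose arcs that lead to it along shortest paths and then follow it. The approach has excess $O(NC)$, and complete laps have excess zero. A partial lap has excess at most $O(NC)$, by the first statement applied to the rest of the lap. □

**Definition 5** (Request policy). Every processor keeps an ordered list of requested programs, initially empty. The lists are used as follows.

- When pool processor $j$ completes a task, it replaces its list by the sequence appended on the chosen arc of Lemma 3. The arc is determined by its queue and by $A_j$ just before the completion.
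- Outer processors set their lists by any rule that requests only allowed programs.
- A program that completes on processor $j$ then goes to the highest-numbered processor $j'\ge j$ whose list begins with it, and is removed from that list. If there is none, it goes home.
- Pool processor $j$ clears its list whenever $A_j$ changes.

Define the *reduced cost rate* $\hat c$ as $g_{12}(A_{12})$ plus the tolls currently paid on the outer processors.

**Lemma 4.** *From any initial state, every policy satisfies*
$$\mathbb E\int_0^T(c-\hat c)\,dt\ge-O(CN^3T/\rho).$$
*Under a request policy, this expectation is also at most $O(CN^3T/\rho)$.*

**Proof.** By telescoping,
$$c-\hat c=\sum_{j=1}^{12}\Big(c_{\mathrm{head}(j),j}+g_{j-1}(A_{j-1})-g_j(A_j)\Big).$$
Apply (3) to the $j$th term, sampling just before the completions of processor $j$. Split the samples into runs during which $A_j$ does not change. Each run is a walk in $\Gamma_j(A_j)$, and it contributes its excess divided by $v_j$.

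A program enters $A_j$ only at a completion of a higher-numbered processor. Those processors have total speed at most $2v_{j+1}$. Departures from $A_j$ outnumber entries by at most $N$. Hence the expected number of runs is at most $1+N+4v_{j+1}T$, and Lemma 3 gives the lower bound.

Now consider a request policy and $j\ge2$. The first outstanding program on the list of $j$ is on a faster processor, and it completes there within expected time $N/v_{j-1}$. It then either joins $j$ or leaves $A_j$. So the list is emptied within expected time $N^2/v_{j-1}$. The probability that $j$ completes another task first is at most $v_jN^2/v_{j-1}=N^2/\rho$. The list of processor 1 is always emptied at once.

Split the runs further at these premature completions, whose expected number is at most $v_jTN^2/\rho$. Every resulting run follows chosen arcs, and Lemma 3 gives the upper bound. □

### 4.2 Carousels

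The next device forces a queue to fill all at once and then drain one program at a time.

Consider a queue graph whose only resident is its keeper $b$. Its other programs are a *pacer* $x$ and the members of a set $Z$. For distinct $z_1,\dots,z_a\in Z$, their *sweep* is the cycle of $a+2$ vertices
$$(b,x,z_1,\dots,z_a),\ (x,z_1,\dots,z_a,b),\ (z_1,\dots,z_a,b),\ (z_2,\dots,z_a,b),\ \dots,\ (z_a,b).\tag{4}$$
For $a=0$ it consists of $(b,x)$ and $(x,b)$. Define
$$\lambda(\sigma)=[\mathrm{head}(\sigma)=b]-3[\mathrm{head}(\sigma)=x]+[x\in\sigma].$$

**Lemma 5.** *Let $\omega$ be any function on the vertices with $|\omega|\le\Omega$, and let $L\ge4N\Omega$. The least cycle mean of $L\lambda+\omega$ equals the least mean of $\omega$ over sweeps.*

**Proof.** The function $\lambda$ sums to zero on each sweep, which gives one inequality.

For the other, cut a cycle into *rounds*, each starting at a vertex with head $b$. A round has at most $N$ vertices, and it serves exactly the programs present at its first vertex. A *stay* of $x$ consists of the vertices from one of its arrivals through its next service. Charge the terms $[x\in\sigma]$ of a stay to the round in which the stay ends.

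A round that does not serve $x$ then contributes $1$ to the sum of $\lambda$. A round that serves $x$ contributes the length of the stay minus $2$. This is nonnegative. It is zero exactly when $x$ is directly behind $b$ and was appended on the arc entering the round. Call such a round *regular*. If $k$ rounds are not regular, then $\lambda$ sums to at least $k$.

Suppose a round and its successor are both regular. Nothing can be appended behind $b$ before the arc entering the successor, because it would precede the newly appended $x$. So the round is a sweep. Hence at most $2k$ rounds are not sweeps.

Let $m$ be the least sweep mean of $\omega$. Each sweep contributes at least zero to the sum of $\omega-m$, and each other round contributes at least $-2N\Omega$. The sum of $L\lambda+\omega-m$ is therefore at least $Lk-4N\Omega k\ge0$. □

We realize $L\lambda$ with two processors. Let $Z$ consist of programs with homes at most $j-2$. A *carousel for $Z$* on processors $j-1,j$, with parameters $\kappa$ and $(d_z)_{z\in Z}$, uses a new pacer $x$ and the following tolls.

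- Processor $j-1$, the *seat*, allows only its keeper, with toll $L$, and $x$, with toll $-L$. It adds $0$ to the pool cost when it holds $x$, and $L$ otherwise.
- Processor $j$ allows its keeper $b$ with toll $L+\kappa$, the pacer with toll $-3L$, and each $z\in Z$ with toll $d_z$.

Put $d_b=d_x=0$. If $x\in A$, the weight in $\Gamma_j(A)$ is $L\lambda+\omega$, where
$$\omega(\sigma)=\kappa[\mathrm{head}(\sigma)=b]+d_{\mathrm{head}(\sigma)}+g_{j-2}(A\setminus\sigma).\tag{5}$$
Here the seat's programs are omitted from the argument of $g_{j-2}$. We take $L=4N\Omega$, with $\Omega$ a bound on $|\omega|$ obtained from $\kappa$, the $d_z$ and the tolls already chosen. Then $g_j(A)$ is the least sweep mean of (5).

### 4.3 The Circuit Test

**Lemma 6.** *Let $\mathcal F$ be a family of subsets of a set $\mathcal D$, given by a nondeterministic Boolean circuit. In polynomial time one can construct processors 1–10, with programs that include $\mathcal D$ and with polynomially bounded tolls, such that the following holds. For $I\subseteq\mathcal D$, let $P(I)$ be the value of $g_{10}$ when exactly the programs in $\mathcal D\setminus I$ are absent. Then $P(I)=0$ if $I\in\mathcal F$, and $P(I)\ge1$ otherwise.*

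**Proof.** Write the circuit as a 3-CNF formula with auxiliary variables. Apply the reduction to three-dimensional matching in [10, Theorem 3.2]. It produces a set $\mathcal T\subseteq\{1,\dots,n\}^3$ with $|\mathcal T|\ge n\ge2$. A *perfect matching* is a set of $n$ triples that takes every value once in each coordinate.

In that reduction, each variable has a triple that is used exactly when the variable is true. Perfect matchings give precisely the satisfying assignments in this way. Identify $\mathcal D$ with these triples for the input variables. Then $I\in\mathcal F$ if and only if some perfect matching $S$ has $S\cap\mathcal D=I$.

Each triple $i=(i_1,i_2,i_3)$ becomes a program. The finished fifteen-processor system will have 25 other programs, so we put $N=|\mathcal T|+25$ and $\varepsilon=N^{-6}$.

*Step 1: processors 1–3.* Every triple is allowed on each $h\in\{1,2,3\}$, with toll
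$$c_{ih}=1+\varepsilon(i_h-hn).$$
These tolls lie in $[1-3n\varepsilon,1]$ and decrease with $h$. Processor 1 has one extra program, allowed only there. Processors 2 and 3 are each home to a pair of identical *twins*. The keepers, the extra program and the twins pay no toll here, and each is allowed on only one of these three processors.

Let $\nu_h$ be the number of toll-free programs present with home $h$. Suppose that at most one twin of each pair is present. Then $\nu_1=2$ and $\nu_2,\nu_3\in\{1,2\}$. The *mode* is the largest $h$ with $\nu_h=2$. If the triples present form a set $S$ of size $s$, we claim that in mode $h$
$$g_3=\sum_{i\in S}\frac{c_{ih}}{s+2}.\tag{6}$$

Rotating all of $S$ on processor $h$ attains this value. For the lower bound, put $m_i=c_{ih}/(s+2)$. Since $3n\varepsilon\le1/(s+2)$, we have $c_{ij}\ge(s+\nu_j)m_i$ for $j=1,2,3$. A stay of triple $i$ in queue $j$ lasts at most $s+\nu_j$ vertices and pays $c_{ij}$ once. It therefore pays at least $m_i$ per vertex. Induction on $j$ now gives $g_j\ge\sum_{i\in S'}m_i$ whenever the triples on $1,\dots,j$ form a subset $S'\subseteq S$. This proves (6).

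*Step 2: processors 4–5.* Define
$$\varphi(s)=\frac s{s+2},\qquad \gamma=\frac{\varphi(n-1)+\varphi(n)}2,\qquad f(r)=\sum_{s=r}^{n-1}\frac1{s+2},$$
$$\psi(1)=0,\qquad\psi(m+1)=\psi(m)-\frac{f(m)+f(m+1)}2,\qquad (p_1,p_2,p_3)=\Big(\frac9{16},\frac3{16},\frac14\Big).$$
Install a carousel for $\mathcal T$ with
$$\kappa=(n+2)\gamma-\sum_{s=0}^{n-1}\varphi(s),\qquad d_i=\varepsilon\sum_{h=1}^3p_h\psi(i_h).$$
Let $G_h(S)$ be the value of $g_5$ in mode $h$.

First ignore the terms containing $\varepsilon$. They change each value of (5) by at most $(3n+n^2)\varepsilon\le N^{-4}$. A sweep of $a$ triples that leaves out $k=|S|-a$ triples then has total weight
$$\kappa+2\varphi(k)+\sum_{s=0}^{a-1}\varphi(k+s).$$
For $k=0$, this exceeds $(a+2)\gamma$ by
$$\sum_{s=0}^{a-1}(\varphi(s)-\gamma)-\sum_{s=0}^{n-1}(\varphi(s)-\gamma).$$
The difference is zero if $a=n$, and at least $1/((n+1)(n+2))$ otherwise. Taking $k\ge1$ adds at least $2\varphi(1)=2/3$. So the sweep has mean $\gamma$ if $a=|S|=n$, and mean at least $\gamma+N^{-3}$ in all other cases.

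Now restore the $\varepsilon$ terms. We obtain
$$G_h(S)\ge\gamma+N^{-3}-N^{-4}\qquad\text{if }|S|\ne n.\tag{7}$$
If $|S|=n$, the best sweep uses all of $S$, in some order $z_1,\dots,z_n$. As it drains, processors 1–3 hold $\{z_1,\dots,z_s\}$ for $s=0,\dots,n-1$. By (6),
$$G_h(S)=\gamma+\frac1{n+2}\Big(\varepsilon\min_z\sum_{r=1}^nf(r)\big((z_r)_h-hn\big)+\sum_{i\in S}d_i\Big).\tag{8}$$

*Step 3: processors 6–9.* On processors 6–7, install a carousel for the twins of processor 2. On processors 8–9, install one for the twins of processor 3. In each case take $d=0$ and $\kappa=24\Omega_0$, where $\Omega_0$ bounds $|g_{j-2}|$.

A sweep of both twins has mean at most $\kappa/4+\Omega_0$. A shorter sweep has mean at least $\kappa/3-\Omega_0$, which is the same number. So it is optimal to sweep both twins. That sweep holds both twins at three of its four vertices, and releases one at the fourth. The three modes thus receive weights $p_1,p_2,p_3$. Up to a known additive constant, $g_9$ equals
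$$G(S)=\sum_hp_hG_h(S).$$
For $|S|=n$, equation (8) and the choice of $d_i$ give
$$G(S)=\gamma+\frac{\varepsilon}{n+2}\sum_hp_h\min_z\sum_{r=1}^n\Big(f(r)\big((z_r)_h-hn\big)+\psi\big((z_r)_h\big)\Big).\tag{9}$$

The function $m\mapsto f(r)m+\psi(m)$ has increments $f(r)-(f(m)+f(m+1))/2$. These are at most $-1/(2n+2)$ for $m<r$, and at least $1/(2n+2)$ for $m\ge r$. Its unique minimum is therefore at $m=r$.

Let $G^\circ$ be the value of (9) with every $(z_r)_h$ replaced by $r$. Then $|G^\circ-\gamma|\le N^{-4}$. A set $S$ of size $n$ attains $G^\circ$ exactly when each of its coordinates is a permutation, that is, when $S$ is a perfect matching. By (7) and (9), every other set satisfies
$$G(S)-G^\circ\ge\min\Big\{N^{-3}-2N^{-4},\ \frac{3\varepsilon}{16(n+2)(2n+2)}\Big\}\ge N^{-9}.$$

*Step 4: processor 10.* Allow its keeper and all triples outside $\mathcal D$, with zero tolls. This processor can rotate any subset of those triples indefinitely. So $g_{10}$ is the minimum of $g_9$ over all $S$ with $S\cap\mathcal D=I$.

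Multiply all tolls by $N^9$. Then subtract a common constant from the tolls of processor 10, so that perfect matchings have value zero. This gives the required function $P$. Each of the three carousels increases the toll bound by a polynomial factor, and all tolls have polynomial bit length. □

## 5 THE CASE OF FIFTEEN PROCESSORS

### 5.1 A Survival Game

**Definition 6** (Survival game). Positions are strings $q\in\{0,1\}^M$, and a circuit defines a relation $E(q,e,q')$ for $e\in\{1,2\}$. In each move a fair coin selects $e$. The player must then choose a next position $q'$ with $E(q,e,q')$, or lose. Given an integer $R$, we distinguish two kinds of game.

- It is *winning* if there is a nonempty set $Q$ of positions such that, for every $q\in Q$ and every $e$, some $q'\in Q$ satisfies $E(q,e,q')$.
- It is *losing* if, from every position, every strategy survives $R$ moves with probability at most $1/2$.

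**Lemma 7.** *Every language in EXPTIME has a polynomial-time reduction that maps members to winning games and non-members to losing games, with $R$ written in binary. For a language in PSPACE, $R$ can be taken polynomial in the input length.*

**Proof.** Goldwasser, Kalai and Rothblum [8] show that every language in P has a public-coin interactive proof with perfect completeness and soundness error $1/2$, whose verifier uses logarithmic space and polynomial time. Pad the inputs of an EXPTIME language to exponential length and apply this result. The verifier's configurations then have polynomially many bits, and each step is computed by a polynomial-size circuit. It halts within $t$ steps, where $\log t$ is polynomial. We may assume that no step both tosses a coin and reads a bit from the prover.

A position consists of a configuration and a step counter. A move performs one verifier step, with the player supplying the prover's bit when one is needed. An accepting step leads back to the initial position. There is no move on rejection, on exceeding $t$ steps, or from a malformed position.

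For a member, let $Q$ be the set of positions reachable with the honest prover. For a non-member, surviving $R=2t$ moves requires a complete accepting run from the initial position. This has probability at most $1/2$.

For PSPACE, use Shamir's proof system [9] instead. It has public coins, perfect completeness and a polynomial-time verifier. □

### 5.2 Clocks and Memory

Processors 14 and 15 are *clocks* 1 and 2. Each allows its keeper $b$, its own pacer $x$, and two further programs, its *hands*. With $L=36N$, the tolls are $L+9$ for $b$, $-3L-3$ for $x$, and $-3$ for each hand. Processors 11 and 12 are the seats of the two pacers, as in Section 4.2. Together with its seat, a clock with queue $\sigma$ contributes
$$w(\sigma)=L\lambda(\sigma)+12[\mathrm{head}(\sigma)=b]-3$$
to the reduced cost rate.

A clock is *standard* if its queue lies on a sweep of both hands. That is, it is one of
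$$(b,x,z,z'),\qquad(x,z,z',b),\qquad(z,z',b),\qquad(z',b),\tag{10}$$
where $z,z'$ are its hands in either order. We call these *phases* $0,1,2,3$. The function $w$ sums to zero over (10).

Apply Lemma 5 with $\omega=12[\mathrm{head}=b]-3-[\text{not standard}]$. Sweeps of two, one and zero hands have means at least $0$, $0$ and $2$, respectively. So on every cycle, the sum of $w$ is at least the number of nonstandard vertices. The clock's queues just before its own completions form a walk, which can be closed as in Lemma 3. By (3), every policy satisfies
$$\mathbb E\int_0^Tw\,dt\ge\mathbb E\int_0^T[\text{the clock is not standard}]\,dt-O(NC).\tag{11}$$

Let $y_e=1$ if a hand of clock $e$ is in the pool, and $y_e=0$ otherwise. For a standard clock, $y_e=1$ exactly in phase 3.

We now encode the game in a directed graph $H$. Its vertices are triples $\xi=(q,y,r)$ with a position $q$, a *label* $y\in\{0,1\}^2$ and a *register* $r\in\mathbb Z_3$. There is an edge $(q,y,r)\to(q',y',r+1)$ if $y'$ differs from $y$ in exactly one coordinate $e$, and either

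- $y=(1,1)$ and $E(q,e,q')$, or
- $y\ne(1,1)$ and $q'=q$.

Processor 13 is the *memory*, and all its tolls are zero. Besides its keeper, it allows two *memory programs* for each choice of a register, a bit index in $\{1,\dots,M+2\}$ and a bit value. Let $\mathrm{code}(\xi)$ consist of both programs for every bit of $(q,y)$ in register $r$.

A set $W$ of memory programs *shows* $\xi$ if $W=\mathrm{code}(\xi)$, or if
$$\mathrm{code}(\xi)\subseteq W\subseteq\mathrm{code}(\xi)\cup\mathrm{code}(\xi^-)\quad\text{for some edge }\xi^-\to\xi.$$
Between two of its completions, a queue can gain many programs but lose only one. The next lemma turns this asymmetry into forward motion in $H$.

**Lemma 8.** *A set shows at most one vertex. If $W$ shows $\xi$, $W'$ shows $\xi'$, and $|W\setminus W'|\le1$, then $\xi'=\xi$ or $\xi\to\xi'$ is an edge.*

**Proof.** A set showing $(q,y,r)$ meets register $r$, may meet register $r-1$, and avoids register $r+1$. This determines $r$, and the contents of register $r$ determine $(q,y)$.

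For the second statement, $W'$ contains at least one of the two programs for every bit of $\mathrm{code}(\xi)$. Also, $W'$ is covered by the code of $\xi'$ and possibly the code of a predecessor of $\xi'$. These two codes lie in different registers, so one of them must equal $\mathrm{code}(\xi)$. □

Let $\mathcal D$ consist of the memory programs and the four hands. Call a state *valid* if the memory programs on processor 13 show a vertex whose label is the current $(y_1,y_2)$. Validity depends only on the set $I\subseteq\mathcal D$ in the pool, and a nondeterministic circuit of polynomial size can test it. We build processors 1–10 by applying Lemma 6 to this circuit.

The toll system is now complete. Its 25 programs other than triples are fifteen keepers, five pacers, four twins and the extra program. Let $C\ge1$ be a polynomially bounded integer that bounds the tolls. The reduced cost rate is
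$$\hat c=P(I)+w(\sigma_{14})+w(\sigma_{15}),\tag{12}$$
where $\sigma_j$ is the queue of processor $j$.

### 5.3 Performance in a Losing Game

Put $T_0=900(R+1)$.

**Lemma 9.** *If the game is losing, then for every policy and initial state*
$$\mathbb E\int_0^T\hat c\,dt\ge\frac{T}{8uT_0}-O(NC).$$

**Proof.** Sample the state just before every outer completion. Call a sample *good* if it is valid and both clocks are standard, and *bad* otherwise. By (11), (12) and (3),
$$\mathbb E\int_0^T\hat c\,dt\ge\frac{\mathbb E[\text{number of bad samples}]}{u+2}-O(NC).$$
Since $u+2\le2u$, it suffices to show that, given any past, the next interval of length $T_0$ contains a bad sample with probability at least $1/4$.

Consider two consecutive good samples. Between them, one outer queue loses its head, and otherwise the outer queues only receive programs at their tails. No queue in (10) extends to another standard queue. So a clock that did not complete a task is unchanged. Inspection of (10) also shows that a clock that did complete a task advances by one phase modulo 4.

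Every edge of $H$ changes the label. By Lemma 8, the vertex shown therefore stays fixed if $y$ does not change, and follows one edge if $y$ changes.

Suppose the first sample after the start of the interval is good. Define *nominal phases* by starting from its phases and advancing each clock at each of its completions. These equal the true phases as long as all samples are good. A *toss* is a clock completion that occurs when both nominal phases are 3. Its outcome is the index of the completing clock. The clocks have equal speeds, so each outcome is fair given the past.

Let $e_k$ be the outcome of the $k$th toss, and let $q_k$ be the position shown just before it. While samples are good, the label leaves $(1,1)$ exactly at tosses, and all other edges preserve the position. Hence $E(q_k,e_k,q_{k+1})$ holds if all samples through toss $k+1$ are good. The policy thus defines a strategy in the survival game. Consequently, all samples through toss $R+1$ are good with probability at most $1/2$.

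From any nominal phases, at most six specified clock completions bring both clocks to phase 3. So each block of seven clock completions contains a toss with probability at least $2^{-6}$. A block takes expected time $7/2$, so the expected time between tosses is at most 224. Including the wait for the first sample, toss $R+1$ occurs within expected time $225(R+1)=T_0/4$. By Markov's inequality, it falls outside the interval with probability at most $1/4$.

The interval therefore has no bad sample with probability at most $3/4$. □

### 5.4 Performance in a Winning Game

**Lemma 10.** *If the game is winning, then from every initial state some request policy satisfies*
$$\mathbb E\int_0^T\hat c\,dt\le\frac{40CN^2T}{u^2}+O(NC)+O(CN^2uT^2/\rho).$$

**Proof.** We first describe a *plan* for the outer queues, as if programs could be taken from the pool instantly at outer completions.

Each clock moves to a sweep (10) within $3N$ of its own completions, and then follows that sweep. Let $t_0$ be the first outer completion after which both clocks are on their sweeps. Then $\mathbb Et_0=O(N)$. Until $t_0$, the memory requests only its keeper.

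At $t_0$, choose a vertex $\xi$ whose label is the current $y$ and whose position is in the winning set $Q$. Whenever $y$ changes, move $\xi$ along an edge to a vertex with the new label and a position in $Q$. After each choice of $\xi$, append the missing programs of $\mathrm{code}(\xi)$ to the memory. When the memory completes a task, append that program again exactly when it is the keeper or belongs to the current code.

Since $w$ sums to zero on a sweep, (3) shows that the clocks contribute $O(NC)$ to the plan's expected cost.

For the term $P$, fix a time $t$ and let $t'$ be the time of the $N$th most recent memory completion. Apart from an initial period of expected length $O(N)$, the time $t'$ exists and exceeds $t_0$. Every program in the memory at time $t$ was appended during $[t',t]$. If at most one clock completion occurred in that interval, the memory holds the whole current code and at most part of the preceding one. The state is then valid.

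Otherwise, at least two of the last $N+1$ outer completions were clock completions. This has probability at most
$$\binom{N+1}2\Big(\frac2u\Big)^2\le\frac{4N^2}{u^2}.$$
Since $P\le10C$, the plan's expected cost is at most $40CN^2T/u^2+O(NC)$.

To implement the plan, at each outer completion set the outer request lists to the sequences that the plan appends. Outer requests take precedence over pool requests, and no program is allowed on two outer processors. The lists are therefore emptied within expected time $N^2/v_{12}=N^2/(\rho u)$. If another outer completion occurs first, abandon the plan and use empty outer lists from then on.

Outer completions occur at rate at most $2u$. So the plan is abandoned during $[0,T]$ with probability at most $4uTN^2/\rho$. Until it is abandoned, the outer queues agree with the plan except while requests are outstanding. This takes expected total time at most $2TN^2/\rho$. Finally, $\hat c$ depends only on the outer queues and $|\hat c|\le15C$, which gives the stated bound. □

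### 5.5 Optimal Throughput, Policies and Energy-Delay Product

**Proof of Theorem 1.** There are at most $(N+l)!$ states. An action chooses a destination for the head of each queue, so there are at most $l^l$ actions per state. Linear programming therefore places the decision problem in EXPTIME.

For hardness, take a game from Lemma 7 and build the toll system of Section 5.2. Its size $N$ and toll bound $C$ are polynomial and do not depend on the speeds. For a sufficiently large absolute constant $K$, set
$$u=1000CN^2T_0,\qquad\Delta=\frac1{uT_0},\qquad T=\frac{KNC}{\Delta},\qquad\rho=CN^3uT^2.$$
The errors involving $\rho$ in Lemmas 4 and 10 are then $O(1)$. By the choice of $K$, all additive errors together are at most $0.01\Delta T$. Lemmas 4, 9 and 10 give, for every state $s$,
$$J(s)/T\le0.05\Delta\quad\text{in a winning game},\qquad J(s)/T\ge0.11\Delta\quad\text{in a losing game}.$$
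If $l>15$, add processors of speed 1 that allow only a toll-free keeper. This does not change the costs.

Now apply Lemma 2, choosing $\eta$ so that $\delta=0.01\Delta$. This choice satisfies $\eta\le\zeta/C$. We obtain
$$X^*\ge\Lambda-0.06\,\eta\Delta\quad\text{in a winning game},\qquad X^*\le\Lambda-0.10\,\eta\Delta\quad\text{in a losing game}.\tag{13}$$
All rates have polynomial bit length, and $|\mu_{ij}-v_j|\le\zeta\le\zeta v_j$. The threshold $\theta=\Lambda-0.08\,\eta\Delta$ proves (a).

For (b), start from a PSPACE-complete language. Pad the positions so that $N$ is at least the input length. Then $R$ is polynomial in $N$, and so are $u$, $T$, $\rho$, $\Lambda$ and $1/\eta$. The rates are thus polynomially bounded, and the relative gap in (13) is inverse-polynomial. □

By the time hierarchy theorem, P differs from EXPTIME. Lemma 1 and Theorem 1 therefore separate FCFS from PS and preemptive LCFS unconditionally. The theorem also applies to schedulers and to the energy-delay product (EDP).

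**Corollary 1.** *Fix $l\ge15$ FCFS processors with exponential task sizes.*

*(a) Unless PSPACE = EXPTIME, no polynomial-space algorithm computes, from $\mu$ and the current state, the decisions of an optimal deterministic stationary policy.*

*(b) In the proportional power model $\mathcal P_{ij}=k\mu_{ij}$ of [1], deciding whether the minimum EDP is at most a given rational is EXPTIME-complete.*

**Proof.** An algorithm as in (a) would give polynomial-space access to the transition rates of an exponentially large Markov chain. The recurrent classes and their stationary throughputs can be found by reachability and determinant computations. These use space polylogarithmic in the size of the chain [14]. The largest of these throughputs is $X^*$, so Theorem 1(a) would give PSPACE = EXPTIME.

For (b), the mean energy per task is $k$. By Little's law, the mean response time at throughput $X$ is $N/X$. The minimum EDP is therefore $kN/X^*$. □

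## 6 CONCLUSION AND FUTURE WORK

We have shown that the processing order determines the complexity of scheduling in the closed affinity model. With exponential task sizes and a fixed number of processors, the optimal throughput is computable in polynomial time under PS and preemptive LCFS. Under FCFS, the decision problem is EXPTIME-complete from fifteen processors on. No efficiently solvable static formulation can therefore give the exact FCFS optimum in general.

The construction uses many task types and widely separated processor speeds, and its throughput gaps are small. It does not rule out good approximations. Indeed, one can take a maximum-weight matching and keep all unmatched programs on the processor that contributes least to it. This achieves at least $(1-1/l)X^*$ under FCFS.

Two questions remain open. The first is whether the FCFS problem has a polynomial-time approximation scheme. The second is its exact complexity for between two and fourteen processors with arbitrarily many task types, in particular for a single CPU and GPU.
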